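# Dependent covariates can beat the i.i.d. minimax rate in the normal errors-in-variables problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function of Hölder smoothness $s\ge1$ at a point when the covariate is a linear process observed with i.i.d. normal errors. The innovations are normal scale mixtures with finite variance, and the laws of the covariate process and the measurement errors are known. The risk is maximized over the regression function and a class of regression errors. For independent covariates the optimal rate is $(\log n)^{-s/2}$. We show that time dependence can make it much faster.

For processes of FARIMA type with memory parameter $d$, the minimax rate is $(\sqrt{\log\log n}/\log n)^s$ with ordinary smooth innovations and $(\log n)^{-s(1+d)/(1+2d)}$ with Student or logistic innovations. The former rate is also attained when the innovation law is an unknown member of a nonparametric class. For ARMA processes with an autoregressive part, the rate is $(\log n)^{-s}$ with Student innovations and, away from the origin, $(\log n)^{-3s/2}$ with Laplace innovations. It lies between two powers of $n$ when the ARMA innovations have heavy tails and an atom at zero.

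Key words: errors-in-variables, deconvolution, supersmooth case, linear processes, long-range dependence, minimax rate, Berkson error

## 1. Introduction

Suppose that we want the regression function $m$ of a response $Y_i$ on a covariate $X_i$, and that we observe $W_i=X_i+U_i$ in place of $X_i$. When $U_i$ is normal, this problem is severely ill-posed. For i.i.d. data and a function of smoothness $s$, Fan and Truong (1993) proved that the deconvolution kernel estimator converges at the rate $(\log n)^{-s/2}$ and that this rate is optimal.

Studies of dependent data have asked how much is lost through dependence. Fan and Masry (1992) recovered the i.i.d. asymptotics under mixing conditions. Kulik (2008) found that long-range dependence (LRD) leaves the rate of the deconvolution kernel density estimator unchanged in the supersmooth case. Honda (2009), our starting point, examined regression when the covariate is a linear process. His Theorem 3 shows that LRD can enter the variance in the supersmooth case, but that the logarithmic bias still dominates.

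These results concern estimators that ignore the time order of the data. They do not show whether the dependence of the covariate changes the difficulty of the problem itself. We prove that it does, and that it can help a great deal. The table gives the minimax rates in some standard cases.

| Covariate | Student innovations | Laplace innovations |
|---|---|---|
| i.i.d., same marginal law | at best $(\log n)^{-s/2}$ | at best $(\log n)^{-s/2}$ |
| FARIMA, $0<d<1/2$ | $(\log n)^{-s(1+d)/(1+2d)}$ | $(\sqrt{\log\log n}/\log n)^{s}$ |
| ARMA with an AR part | $(\log n)^{-s}$ | $(\log n)^{-3s/2}$ away from 0 |

Other innovation laws give rates faster than every power of $\log n$, and even polynomial rates. Gaussian innovations give no gain.

The gain has the following source. A part of $X_i$ is a linear function of past covariates. If we compute this part from past values of $W$, its normal error is small. The rest of $X_i$ acts as a Berkson error, which is not normal and is therefore easier to remove. Under LRD the best forecast horizon depends on the frequency, and our estimator uses a different horizon in each frequency band.

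Several ingredients come from earlier work. Deconvolution of Berkson errors was studied by Delaigle et al. (2006). Schennach (2007) used instruments with an independent prediction error, and Wilhelm (2012) used lagged variables as instruments in panel data. Gassiat et al. (2022) used dependence between coordinates together with analytic continuation. The last three papers deal with an unknown error law. To our knowledge, an improvement of the known-error minimax rate through dependence of the covariate has not been established before. Our lower bounds use Le Cam's two-point method and shifts of the latent path with small energy, an idea familiar from proofs of the Mermin–Wagner theorem (Pfister, 1981).

The results have three restrictions.

- The innovations are normal scale mixtures.
- The law of the covariate process is known, except in Theorem 2. Proposition 1 shows that knowledge of the marginal law alone does not explain the gain.
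- The lower bounds use least favorable regression errors. For Student innovations, and for logistic innovations under LRD, they hold for every fixed error process independent of the covariates.

Section 2 gives the model and the common form of the estimators. Sections 3 and 4 treat long-range and short-range dependence. The propositions are proved in section 5 and the lemmas in section 6.

Throughout, $c$ and $C$ are generic positive constants, $n$ is large, and $\Lambda=\log n$. We write $\phi_f(t)=\int e^{\mathrm itx}f(x)dx$. For a random variable $Q$, $f_Q$ is its density, $\phi_Q$ its characteristic function, and $\ell_Q=-\log\phi_Q$.

## 2. Data generating process and estimators

We observe $(Y_i,W_i)$, $i=1,\dots,n$, where
$$Y_i=m(X_i)+e_i,\qquad W_i=X_i+U_i,\qquad X_i=\sum_{j\ge0}b_j\xi_{i-j},\tag{1}$$
$b_0=1$ and $\sum b_j^2<\infty$. The $U_i$ are i.i.d. normal and independent of the covariate process and the regression errors. We choose the unit so that $U_i\sim N(0,1)$. Define $p_j$ by $\sum p_jz^j=1/\sum b_jz^j$. The assumptions of sections 3 and 4 make $\{p_j\}$ absolutely summable.

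**Assumption X.** $\xi_j=V_j^{1/2}\zeta_j$, where $\{\zeta_j\}$ are i.i.d. $N(0,1)$, and $V=\{V_j\}$ is an independent i.i.d. sequence with $V_j\ge0$ and $0<EV_j<\infty$.

**Assumption MM.** The constants $s\ge1$, $L>0$ and $0<\gamma<1$ are fixed.

(i) With $k=\lceil s\rceil-1$, the functions $m,\dots,m^{(k)}$ are bounded by $L$, and $|m^{(k)}(x)-m^{(k)}(x')|\le L|x-x'|^{s-k}$.

(ii) Given the whole path $X$, $E(e_i|X)=0$ and $|E(e_ie_j|X)|\le L(1+|i-j|)^{-\gamma}$.

Both assumptions are in force throughout. Part (ii) covers Honda's errors $\sigma(X_i)\eta_i$ with bounded $\sigma$, including those with LRD. For a fixed $x_0$, put
$$\mathcal R_n=\inf_{\hat m}\sup E|\hat m-m(x_0)|,\tag{2}$$
where the supremum is over $m$ and $\{e_i\}$ satisfying Assumption MM. We use two smoothness conditions on the innovations.

**Assumption OS.** $\phi_\xi(t)\asymp t^{-\beta_0}$ for $t\ge1$, where $\beta_0>0$.

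**Assumption SS.** $\ell_\xi(t)\asymp t^{\beta}$ for $t\ge1$, where $0<\beta\le1$.

The Laplace law satisfies Assumptions X and OS. The logistic law and Student laws with more than two degrees of freedom satisfy Assumptions X and SS with $\beta=1$. See Andrews and Mallows (1974) for their mixture representations.

Our benchmark is a version of the bound of Fan and Truong (1993). Its hypothesis follows from OS or SS when infinitely many $b_j$ are nonzero.

**Proposition 1.** *Suppose that $\phi_X$ decays faster than every power. If $\{X_i\}$ is replaced by an i.i.d. sequence with the same marginal law, then $\mathcal R_n\ge c\Lambda^{-s/2}$.*

We now describe the estimators. Let $\mathcal J$ be either $\{J\}$ or $\{J,J+1,\dots\}$, and put
$$R_i=\sum_{j\in\mathcal J}b_j\xi_{i-j},\qquad H_i=X_i-R_i,\qquad a=p*(b1_{\mathcal J}).$$
Then $R_i=\sum_la_lX_{i-l}$, so that
$$Z_i=\sum_{l\ge0}a_lW_{i-l}=R_i+\nu_i,\qquad \nu_i\sim N(0,\omega^2),\quad\omega=\|a\|_2.\tag{3}$$
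The variables $H_i$, $R_i$ and $\nu_i$ are independent. The regression function of $Y_i$ on $R_i$ is $g(r)=Em(r+H_0)$, which is bounded and Lipschitz. All our estimators are built from the averages
$$P_nh=\frac1{\lceil n/2\rceil}\sum_{n/2<i\le n}Y_i\,h\Big(\sum_{l<i}a_lW_{i-l}\Big).\tag{4}$$

Fix an even function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$ and
$$|\phi_\chi(v)|\le C_\theta\exp(-|v|^\theta)\quad\text{for every }0<\theta<1.\tag{5}$$
Following Ingham (1934), we obtain one by convolving $1_{[-3/4,3/4]}$ with uniform densities of half-widths $c/\{k\log^2(k+1)\}$, $k\ge1$. Define $K$ by $\phi_K=\chi$, and put
$$K_\tau(x)=\tau K(\tau(x-x_0)),\qquad\chi_A(x)=\chi((x-x_0)/A).$$
All moments of $K$ of positive order vanish, so
$$\int K_\tau m=m(x_0)+O(\tau^{-s}).\tag{6}$$
For integrable $G$ and $k$, Fubini's theorem gives
$$\phi_G=\phi_k/\phi_H\quad\Longrightarrow\quad\int Gg=\int km.\tag{7}$$
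Finally, if $\phi_k(t)=e^{\mathrm itx_0}w(t)$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|k\|_1\le C\|(1+|\cdot-x_0|)k\|_2\le C(\|w\|_2+\|w'\|_2).\tag{8}$$

## 3. Long-range dependent case

**Assumption LM.** For some $0<d<1/2$ and $c_b>0$,
$$b_j=c_bj^{d-1}+O(j^{d-2}),\qquad p_j=O(j^{-1-d}).$$

Causal and invertible FARIMA processes with $0<d<1/2$ satisfy this assumption. Honda's parameter $\gamma_b$ equals $1-2d$. Define
$$T_n=\begin{cases}\Lambda/\sqrt{\log\Lambda}&\text{under OS},\\ \Lambda^{1/\kappa}&\text{under SS},\end{cases}\qquad\kappa=1+\frac{\beta d}{2-\beta+\beta d}.\tag{9}$$

**Theorem 1.** *Suppose that Assumption LM and either OS or SS hold. Then*
$$\mathcal R_n\asymp T_n^{-s}.$$
*Under SS with $\beta=1$, the lower bound remains valid when only $m$ varies and $\{e_i\}$ is any fixed process independent of the covariates.*

Since $\kappa<4/3$, every rate in Theorem 1 is faster than the i.i.d. rate. Under SS the exponent decreases with $d$. Stronger memory is thus harmful within this family, although independence is worse than any member of it.

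The next theorem removes the knowledge of the innovation law. For given $\beta_0$ and $L_0$, let $\mathcal V$ be the set of laws of $V_1$ such that
$$EV_1^2\le L_0,\qquad L_0^{-1}\le(1+|t|)^{\beta_0}\phi_\xi(t)\le L_0\quad\text{for all }t.$$

**Theorem 2.** *Under Assumption LM with a known filter, a single estimator has risk $O\{(\sqrt{\log\Lambda}/\Lambda)^s\}$ uniformly over Assumption MM and $\mathcal V$. The same is true when $\sum b_jz^j=(1-z)^{-d}$ and $d$ is an unknown point of a given compact subinterval of $(0,1/2)$.*

To define the estimator, take $T=c_1T_n$ with a small $c_1>0$. Choose an integer $k_0$ such that $\tau_0=2^{-k_0}T\in(T^{1/4}/2,T^{1/4}]$. For each $\tau=2\tau_0,4\tau_0,\dots,T$, put
$$J=\begin{cases}\lceil\tau/\sqrt{\log\tau}\rceil&\text{under OS},\\ \lceil\tau^{2-\kappa}\rceil&\text{under SS},\end{cases}\qquad\lambda=\frac{\tau^2}J,\qquad A=\tau J^{d/2-1}.$$
For large $n$ these satisfy
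$$\tau^{2/3}\le J\le\tau,\qquad \tau\le\lambda\le\min(J^2,\tau^{1+d},c_1\Lambda),\qquad1\le A\le\tau.\tag{10}$$
Take $\mathcal J=\{J,J+1,\dots\}$ and define $G$ by $\phi_G=(\phi_{K_\tau}-\phi_{K_{\tau/2}})/\phi_H$. For $\tau=\tau_0$, take instead $J=0$, $A=1$ and $G=K_{\tau_0}$. With the constant $M$ of Lemma 3, set
$$\hat F(r)=\frac1{2\pi}\int_{|u|\le2M\tau}e^{-\mathrm iur+\omega^2u^2/2}P_n(e^{\mathrm iu\cdot})\,du,\qquad\hat m_\tau=\int G\chi_A\frac{\hat F}{f_R}.\tag{11}$$
The estimator is $\hat m=\hat m_{\tau_0}+\hat m_{2\tau_0}+\dots+\hat m_T$.

**Proposition 2.** *Under the assumptions of Theorem 1, if $c_1$ is small, then for every $N$ and every $\tau>\tau_0$ as above,*
$$E\Big|\hat m_{\tau_0}-\int K_{\tau_0}m\Big|\le C_N\tau_0^{-N},\qquad E\Big|\hat m_\tau-\int(K_\tau-K_{\tau/2})m\Big|\le C_N\tau^{-N}.$$

**Proposition 3.** *Assume LM and fix $c_2,\delta_1>0$. Let $\tilde m$ be the estimator computed from a data-dependent law in $\mathcal V$, whose innovation characteristic function is $\tilde\phi_\xi$. Let $\Omega$ be the event that $|\tilde\phi_\xi-\phi_\xi|\le n^{-\delta_1}$ on $[0,c_2\sqrt\Lambda]$. If $c_1$ is small, then, uniformly over $\mathcal V$,*
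$$E\{|\tilde m-m(x_0)|1_\Omega\}\le CT^{-s}.$$

For the lower bounds we condition on $V$. A sequence $v\in\ell^2(\mathbb Z)$ represents a shift of the innovations, and $y=b*v$ is the resulting shift of the covariates. Its energy is
$$\mathcal E(v)=\sum_{j\in\mathbb Z}\frac{v_j^2}{V_j}+\sum_{j=1}^ny_j^2,\qquad\text{with }0/0=0.$$
In the next two propositions $T$ is any sequence tending to infinity.

**Proposition 4.** *Let $D=\lceil T^2\rceil$ and $q(x)=q_0(x)\cos T(x-x_0)$. Here $q_0$ is fixed, has bounded derivatives of all orders, and satisfies $|q_0|\le1=q_0(x_0)$. Suppose that, with probability tending to one, there are $V$-measurable sequences $v^{(1)},\dots,v^{(n)}$ with finite energies $\mathcal E_i$, and a number $\vartheta\le1/2$, such that for all $i$*
$$y^{(i)}_i=1,\qquad2\sum_{k\ge1}\sup_{|j-i|\ge kD}|y_j^{(i)}|\le\vartheta,\tag{12}$$
$$\min\Big\{\|q*\varphi_{1/\bar{\mathcal E}_i}\|_\infty,\ E\big(|q(X_i)|\,\big|\,V\big)\Big\}\le Cn^{-2}.\tag{13}$$
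*Here $\varphi_u$ is the $N(0,u)$ density and $\bar{\mathcal E}_i^{1/2}=\mathcal E_i^{1/2}+2\vartheta\max_k\mathcal E_k^{1/2}$. Then $\mathcal R_n\ge cT^{-s}$. For $q_0\equiv1$, condition (13) holds if $\max_i\mathcal E_i\le T^2/(16\Lambda)$.*

**Proposition 5.** *Suppose that, with probability tending to one, $\{1,\dots,n\}$ is covered by disjoint $V$-measurable intervals $B$ with $\mathcal E(p*1_B)\le T^2/(4\Lambda)$. Then the minimax risk is at least $cT^{-s}$ for every fixed $\{e_i\}$ independent of the covariates.*

When $V_1$ is bounded away from zero, singletons have bounded energy, and Proposition 5 gives $\mathcal R_n\ge c\Lambda^{-s/2}$. In particular, there is no gain for Gaussian innovations.

**Proof of Theorem 1.** The upper bound follows from (6) and Proposition 2 with $N=4s+4$, since there are $O(\log T)$ bands.

For the lower bound, take a large $C_1$ and put
$$J=\begin{cases}\lceil C_1\Lambda/\log\Lambda\rceil&\text{under OS},\\ \lceil C_1\Lambda^{(2-\beta)/(2-\beta+2\beta d)}\rceil&\text{under SS}.\end{cases}$$
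Then $\sqrt{J\Lambda}\asymp T_n$. Call $j$ good if $V_j\ge J^{-2d}$. By Markov's inequality, the probability $\rho$ that $j$ is not good is at most $\exp(t^2J^{-2d}/2)\phi_\xi(t)$ for every $t$. Under OS, $t=J^d$ gives $\rho\le CJ^{-d\beta_0}$. Under SS, a small multiple of $J^{2d/(2-\beta)}$ gives $\rho\le\exp(-cJ^{2\beta d/(2-\beta)})$.

A run of $2J$ consecutive integers therefore contains fewer than $J$ good ones with probability at most $(4\rho)^J\le n^{-2}$. With probability tending to one, we can choose for every $i\le n$ two sets
$$I_-\subset[i-4J,i-2J),\qquad I_+\subset(i,i+2J],$$
each consisting of $J$ good integers. Put $v=J^{-d}(1_{I_-}-1_{I_+})$.

By Assumption LM, $y_i\ge c$ and $\|y\|_\infty\le C$. Also $y_j=0$ for $j<i-4J$. Since $\sum v_j=0$,
$$|y_j|\le C\{J/(j-i)\}^{2-d},\qquad j\ge i+4J.$$
Moreover $\sum v_j^2/V_j\le2J$. Hence $v^{(i)}=v/y_i$ has energy at most $CJ$. Let $T$ be a large multiple of $\sqrt{J\Lambda}$. Then (12) holds with $\vartheta=C(J/D)^{2-d}\to0$, and Proposition 4 with $q_0\equiv1$ gives the lower bound.

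It remains to treat fixed errors when $\beta=1$. The same use of Markov's inequality gives $P(V_1\le u)\le e^{-c/u}$ for small $u$, so $Ee^{c/V_1}<\infty$ for some $c$. For nonrandom weights $0\le w_j\le1$, Jensen's and Markov's inequalities then yield
$$P\Big\{\sum_jw_j/V_j>C\Big(\sum_jw_j+\Lambda\Big)\Big\}\le n^{-2}.\tag{14}$$

Take $J=\lceil\Lambda^{1/(1+2d)}\rceil$ and $w(r)=(1+|r|)^{-2d}(1+|r|/J)^{-2}$. The average of $w(j-k)$ over $k\in[lJ,(l+1)J)$ is at most $CJ^{-2d}(1+|j-lJ|/J)^{-2}$. By (14), with probability tending to one, each such interval with $-1\le l\le n/J+1$ contains a point $k_l$ with
$$\sum_jw(j-k_l)/V_j\le CJ^{-2d}(J+\Lambda)\le CJ.$$

Let $B=[k_l,k_{l+1})$ and $v=p*1_B$. We have $\sum p_j=0$ because $\sum b_jz^j\to\infty$ as $z\uparrow1$. Thus $\sum_{j\le r}p_j=O(r^{-d})$. Also $|v_j|\le CJ(j-k_l)^{-1-d}$ for $j\ge k_l+4J$. Together these give
$$v_j^2\le C\{w(j-k_l)+w(j-k_{l+1})\}.$$
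Since $y=1_B$, we get $\mathcal E(v)\le CJ$. Proposition 5 applies with $T\asymp\sqrt{J\Lambda}\asymp T_n$. ∎

**Proof of Theorem 2.** Take $\mathcal J=\{0\}$, replace every $Y_i$ by 1, and put $\check\phi(t)=e^{\omega^2t^2/2}P_n(e^{\mathrm it\cdot})$. Let $t_0=c_2\sqrt\Lambda$. For small $c_2$, Lemma 1 gives
$$E\int_0^{t_0}|\check\phi-\phi_\xi|\le Cn^{-\delta/2}.$$
From a countable dense subset of $\mathcal V$, choose a law that minimizes $\int_0^{t_0}|\check\phi-\tilde\phi_\xi|$ to within $1/n$. Then $\tilde\phi_\xi$ obeys the same bound.

The functions $\tilde\phi_\xi$ and $\phi_\xi$ are uniformly Lipschitz, so the squared supremum of their difference on $[0,t_0]$ is at most $C$ times its $L^1$ norm. Hence $P(\Omega^c)\le Cn^{-\delta/4}$ for $\delta_1=\delta/8$. Truncate $\tilde m$ to $[-L,L]$ and apply Proposition 3.

Now let $d$ be unknown. All constants are uniform in $d$. The lag-one autocovariance of $W$ is bounded away from zero, and the ratio of the autocovariances at lags two and one is $(1+d)/(2-d)$. Since fourth moments are bounded, the truncation argument of Lemma 1 shows that the sample autocovariances converge in mean at a polynomial rate. We obtain $\hat d$ in the given interval such that, for some $\delta_2>0$, $|\hat d-d|\le n^{-\delta_2}$ outside an event of probability $O(n^{-\delta_2})$.

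Use $\hat d$ in place of $d$ everywhere. The maps $d\mapsto b\in\ell^2$ and $d\mapsto p\in\ell^1$ are Lipschitz, and $J$ does not depend on $d$. For any fixed law in $\mathcal V$, the replacement has the following effects.

- The weights $a$, measured in $\ell^1$, and the numbers $\omega$ and $A$ move by at most $\Lambda^Cn^{-\delta_2}$.
- The functions $\phi_H(t)$ and $\phi_R(t)$ move by at most $C|t|n^{-\delta_2}$. Using Lemma 3(c) for $|t|>\Lambda^2$, we see that $f_R$ moves uniformly by at most $\Lambda^Cn^{-\delta_2}$.
- By the Cauchy–Schwarz and Young inequalities, $P_n(e^{\mathrm iu\cdot})$ moves by at most $|u|\Lambda^Cn^{-\delta_2}\Sigma_n$. Here $\Sigma_n=1+n^{-1}\sum(Y_i^2+W_i^2)$ has bounded mean.

Thus $P(\Omega^c)$ stays polynomially small after decreasing $c_2$ and $\delta_1$. In (11), the factors $1/\phi_H$, $1/f_R$ and $e^{\omega^2u^2/2}$ are at most $n^{Cc_1}$ where they are used. For the same fitted law, the estimator therefore moves by at most $n^{Cc_1-\delta_2}\Sigma_n$. This is negligible for small $c_1$. ∎

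## 4. Short-range dependent case

**Assumption SM.** $|b_j|+|p_j|=O(j^{-\alpha})$ for some $\alpha>1$. There is $c>0$ such that, for every $0<u\le1$, some $|b_j|$ lies in $[cu,u]$.

**Assumption HT.** $P(V_1\ge v)\ge cv^{-\gamma_V}$ for all $v\ge1$ and some $\gamma_V>1$.

By an ARMA filter we mean a causal and invertible one with infinitely many nonzero $b_j$. Its coefficients decay exponentially and eventually follow a reversible linear recursion, so it satisfies Assumption SM.

Under SM, at least $c\log t$ coefficients satisfy $|b_j|\ge1/t$ for large $t$. Hence $\ell_X(t)=\sum_j\ell_\xi(tb_j)\ge c\log t$. Let $\tau_X$ be the inverse of the strictly increasing function $\ell_X$ on $[0,\infty)$.

**Theorem 3.** *Suppose that Assumptions SM and HT hold. Then*
$$c\,\tau_X(C\Lambda)^{-s}\le\mathcal R_n\le C\,\tau_X(c\Lambda)^{-s}.$$
*The lower bound does not need HT. Under SM and SS with $\beta=1$, the minimax risk is at least $c\Lambda^{-s}$ for every fixed $\{e_i\}$ independent of the covariates.*

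The characteristic function of the covariate thus takes the role that the characteristic function of the measurement error has for i.i.d. data. The following cases are obtained by summing $\ell_\xi(tb_j)$. Assumptions SM and HT are imposed in every row.

| Innovations | Filter | Order of $\ell_X(t)$ | Minimax risk |
|---|---|---|---|
| Student | any | $t$ | $\mathcal R_n\asymp(\log n)^{-s}$ |
| OS | $\lvert b_j\rvert\asymp j^{-\alpha}$ | $t^{1/\alpha}$ | $\mathcal R_n\asymp(\log n)^{-\alpha s}$ |
| OS | ARMA | $\log^2t$ | $\log(1/\mathcal R_n)\asymp\sqrt{\log n}$ |
| $P(V_1=0)>0$ | ARMA | $\log t$ | $\log(1/\mathcal R_n)\asymp\log n$ |

For example, the density proportional to $(1+|x|)^{-4}$ is a scale mixture of Laplace densities and satisfies OS and HT. The next theorem shows that the tail condition cannot be dropped, and that a gain remains without it.

**Theorem 4.** *Suppose that the filter is ARMA, the innovations are Laplace, and $x_0\ne0$. Then*
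$$\mathcal R_n\asymp(\log n)^{-3s/2}.$$

Both upper bounds use a single past innovation, that is, $\mathcal J=\{J\}$.

**Proposition 6.** *Under SM and HT, there are $J$ and $h$ such that $E|P_nh-m(x_0)|\le C\tau_X(c\Lambda)^{-s}$.*

**Proposition 7.** *Under the assumptions of Theorem 4, there are $J$ and $h$ such that $E|P_nh-m(x_0)|\le C\Lambda^{-3s/2}$.*

**Proof of Theorem 3.** Proposition 6 is the upper bound. For the lower bound, put $\bar V_j=\min(V_j,1)$ and
$$S_i=\sum_{j\ge0}b_j^2\bar V_{i-j},\qquad v^{(i)}_{i-j}=b_j\bar V_{i-j}/S_i,$$
where $b_j=0$ for $j<0$. Then $y^{(i)}_i=1$, and Young's inequality and direct estimation give
$$\mathcal E_i\le\frac{1+\|b\|_1^2}{S_i},\qquad|y^{(i)}_j|\le\frac1{S_i}\sum_k|b_kb_{k+|j-i|}|.\tag{15}$$

Let $\bar\ell(t)=-\log E\exp(-t^2\bar V_1/2)$. We claim that $\bar\ell\ge c\ell_\xi$. Since $\ell_\xi(t)\le Ct^2$,
$$e^{-\bar\ell(t)}\le\phi_\xi(t)+e^{-t^2/2}\le2\phi_\xi(t)^c.$$
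This proves the claim where $\ell_\xi$ exceeds a large constant. Elsewhere it follows from $\bar\ell(t)\ge c\min(t^2,1)$.

Take $C_2=16(1+\|b\|_1^2)$ and $T=\tau_X(C_1\Lambda)$. For large $C_1$, Markov's inequality gives
$$P(S_i\le C_2\Lambda/T^2)\le\exp\{C_2\Lambda/2-c\ell_X(T)\}\le n^{-2}.$$
With probability tending to one, $\max_i\mathcal E_i\le T^2/(16\Lambda)$ and (12) holds with $\vartheta=CT^2D^{-\alpha}\to0$. Proposition 4 gives the lower bound.

If SS holds with $\beta=1$, then (14) shows that, with probability tending to one, $\mathcal E(p*1_{\{i\}})\le C\Lambda$ for all $i\le n$. Proposition 5 applies with $T\asymp\Lambda$. ∎

**Proof of Theorem 4.** Proposition 7 is the upper bound. For the lower bound, use the same $v^{(i)}$ with $T=C_1\Lambda^{3/2}$ and $q_0=\chi_{|x_0|/2}$.

Here $V_1$ is exponential. We have $S_i\ge\bar V_i$, and $\sum_jb_j^2V_{i-j}1\{V_{i-j}>C\Lambda\}$ has mean at most $n^{-4}$ for large $C$. With probability tending to one, therefore, for all $i\le n$,
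$$S_i\ge n^{-2},\qquad\operatorname{Var}(X_i|V)=\sum_jb_j^2V_{i-j}\le C\Lambda S_i.$$
By (15), condition (12) holds with $\vartheta=Cn^2e^{-cD}$. Since $D\ge\Lambda^3$ and $1\le\mathcal E_i\le Cn^2$, we get $\bar{\mathcal E}_i\le C/S_i$.

It remains to check (13). If $S_i\le c_3\Lambda^{-2}$ with $c_3$ small, then
$$E(|q(X_i)|\,|\,V)\le P(|X_i|\ge|x_0|/2\,|\,V)\le2n^{-2}.$$
Otherwise $\bar{\mathcal E}_i\le C\Lambda^2$. We split the Fourier integral at $|t|=T/2$ and use (5) to obtain
$$\|q*\varphi_{1/\bar{\mathcal E}_i}\|_\infty\le C\exp(-T^{3/4})+C\exp(-cT^2/\Lambda^2)\le Cn^{-2}$$
for large $C_1$. Proposition 4 completes the proof. ∎

## 5. Proofs of propositions

We use the two-point bound in the following form. If two admissible models have $m(x_0)=\pm\epsilon$ and their data laws are at total variation distance $\mathrm{TV}$, then the minimax risk is at least $\epsilon(1-\mathrm{TV})$.

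**Proof of Proposition 1.** All derivatives of $f_X$ are bounded. Since $f_X$ is a normal scale mixture, $f_X(x)\ge ce^{-Cx^2}$. For large $C_1$ and small $c_0$, the functions
$$m_\pm(x)=\pm c_0T^{-s}e^{-C_1x^2}\cos\{T(x-x_0)\}/f_X(x)$$
satisfy MM(i). Let the $Y_i$ be conditionally independent, with values $\pm\sqrt L$ and means $m_\pm(X_i)$. For one observation, the total variation distance is at most $C\|(m_+f_X)*\varphi_1\|_1$. A Gaussian integration bounds this by $Ce^{-cT^2}$. Take $T$ to be a large multiple of $\sqrt\Lambda$. ∎

**Proof of Proposition 2.** First let $\tau>\tau_0$.

*Estimation of $g$.* Put $F=gf_R$, so that $\phi_F(u)=E\{m(H_0+R_0)e^{\mathrm iuR_0}\}$. Given $V$, the variables $H_0$ and $R_0$ are independent normals, with variances $S_H$ and $S_R$, say. Given also their sum, $R_0$ is normal with variance
$$S_HS_R/(S_H+S_R)\ge\min(S_H,S_R)/2.$$
It follows that
$$|\phi_F(u)|\le L\{\phi_H(u/\sqrt2)+\phi_R(u/\sqrt2)\}.$$

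By (3), $E\{m(X_0)e^{\mathrm iuZ_0}\}=\phi_F(u)e^{-\omega^2u^2/2}$. We apply Lemmas 1 and 3(a) for $|u|\le2M\tau$, and Lemma 3(d) for $|u|>2M\tau$. Fourier inversion gives
$$E\|\hat F-F\|_\infty\le C\tau^2e^{C\lambda}n^{-\delta}+C\phi_H(\tau)e^{-c\lambda/\log\tau}\le C\phi_H(\tau)e^{-c\lambda/\log\tau}.\tag{16}$$
The last step uses Lemma 3(b) and $\lambda\le c_1\Lambda$ with $c_1$ small.

We have $\|G\|_\infty\le C\tau/\phi_H(\tau)$. On the support of $\chi_A$, Lemma 3(e) gives $1/f_R\le C\exp(C\lambda J^{-d})$, because $A^2J^{1-2d}=\lambda J^{-d}$. Hence
$$E\Big|\hat m_\tau-\int G\chi_Ag\Big|\le C\tau^2\exp\Big(C\lambda J^{-d}-\frac{c\lambda}{\log\tau}\Big)\le C_N\tau^{-N}.\tag{17}$$

*Removal of the cutoff.* By (7), it remains to bound $\int G(1-\chi_A)g$. The function $G$ can be exponentially large, so we use the smoothness of $g$. Write $\phi_G(t)=e^{\mathrm itx_0}w(t)$. The function $w$ is supported in $\tau/4\le|t|\le\tau$, and Lemmas 2(b) and 3(b) give
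$$|w^{(k)}(t)|\le C_k(\lambda/\tau)^k/\phi_H(t).\tag{18}$$
By (7) and (8),
$$\Big|\int G(1-\chi_A)g\Big|\le C(\|\Delta\|_2+\|\Delta'\|_2),$$
where
$$\Delta(t)=\frac{\phi_H(t)}{2\pi}\int\{w(t)-w(t-v/A)\}\phi_\chi(v)\,dv.$$

Since $\chi=1$ near zero, all moments of $\phi_\chi$ of positive order vanish. We may therefore replace the expression in braces by a Taylor remainder of any order $k$.

Let $t'$ lie in the support of $w$, with $|t'-t|\le|v|/A$. By (10), $A\tau=\lambda J^{d/2}\ge\lambda^{1+d/4}$. With $\theta=1/(1+d/4)$, Lemma 2(c) gives
$$\log\frac{\phi_H(t)}{\phi_H(t')}\le C\lambda\min\Big(1,\frac{|v|}{A\tau}\Big)\le C\lambda\Big(\frac{|v|}{A\tau}\Big)^\theta\le C|v|^\theta.$$
Since $\lambda/(A\tau)=J^{-d/2}$, (18) yields
$$|\Delta(t)|\le C_kJ^{-dk/2}\int1\{|t|\le\tau+|v|\}\,|v|^ke^{C|v|^\theta}|\phi_\chi(v)|\,dv.$$

The same bound holds for $\Delta'$ with an extra factor $\tau+|v|$ in the integrand. This uses (18) for $k+1$ and $|\phi_H'(t)|\le C|t|\phi_H(t)$. By Minkowski's inequality and (5),
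$$\|\Delta\|_2+\|\Delta'\|_2\le C_k\tau^{3/2}J^{-dk/2}.$$
As $J\ge\tau^{2/3}$, a large $k$ gives the bound $C_N\tau^{-N}$.

*The lowest band.* Here $F=mf_X$ and $\omega=1$. Put $h=K_{\tau_0}\chi_1/f_X$. Then $\int hF=\int K_{\tau_0}m+O(\tau_0^{-N})$. The function $\chi_1/f_X$ is fixed, smooth and compactly supported. Hence $\phi_h$ is bounded and $\int_{|u|>2\tau_0}|\phi_h|=O(\tau_0^{-N})$. Parseval's identity, $|\phi_F|\le L$ and Lemma 1 give
$$E\Big|\int h(\hat F-F)\Big|\le C\tau_0^2e^{C\tau_0^2}n^{-\delta}+C_N\tau_0^{-N}.$$
The first term is negligible because $\tau_0^2\le\sqrt\Lambda$. ∎

**Proof of Proposition 3.** The constants in the preceding proof are uniform over $\mathcal V$. We work on $\Omega$, put $t_0=c_2\sqrt\Lambda$, and mark fitted quantities with a tilde.

The difference of the two Laplace transforms $z\mapsto Ee^{-zV_1/2}$ is holomorphic and bounded by 2 in the right half-plane. It is at most $n^{-\delta_1}$ in modulus on the slit $[0,t_0^2]$. By the two-constants theorem (Ransford, 1995), its modulus at $z$ is at most $2n^{-\delta_1\varpi(z)}$, where $\varpi$ is the harmonic measure of the slit. The conformal map $z\mapsto(z^2-t_0^4)^{1/2}$ shows that $\varpi(z)=(2/\pi)\arcsin(t_0^2/z)$ for real $z>t_0^2$. Thus
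$$|\tilde\phi_\xi(t)-\phi_\xi(t)|\le2\exp\{-c\Lambda\min(1,\Lambda/t^2)\}.$$

For any given $N$, a small $c_1$ makes this at most $T^{-N}$ on $|t|\le T\max_j|b_j|$. The product $\phi_H$ has $J\le T$ factors, each at least $cT^{-\beta_0}$. Hence
$$\sup_{|t|\le\tau}|\phi_H(t)/\tilde\phi_H(t)-1|\le CT^{1+\beta_0-N}.\tag{19}$$

For $|t|\le M\tau$ and $j\ge J$, we have $|tb_j|\le C\tau^d\sqrt{\log\tau}\le t_0$, because $d<1/2$. For some $\delta_3>0$, therefore,
$$|\tilde\phi_R(t)-\phi_R(t)|\le\sum_{j\ge J}\min(n^{-\delta_1},Ct^2b_j^2)\le n^{-\delta_3}.\tag{20}$$
For $|t|>M\tau$ we apply Lemma 3(d) to both laws. With (19) and a small $c_1$, this bounds $\|\tilde f_R-f_R\|_\infty$ by the right side of (16). Since
$$\hat F/\tilde f_R-g=\{\hat F-F+g(f_R-\tilde f_R)\}/\tilde f_R,$$
the bound (17) holds on $\Omega$ for $\tilde m_\tau$ and $\tilde G$. The estimate is pathwise in $\|\hat F-F\|_\infty$, so the dependence of the fitted law on the data is harmless.

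By (19), $\tilde w$ satisfies (18), and the cutoff is removed as before. To compare $\int\tilde Gg$ with $\int Gg$, put $\Delta_1=\phi_H(\tilde w-w)$. Then
$$\|\Delta_1\|_2\le CT^{2+\beta_0-N},\qquad\|\Delta_1''\|_2\le CT,\qquad\|\Delta_1'\|_2^2\le\|\Delta_1\|_2\|\Delta_1''\|_2.$$
By (7) and (8), the difference is $O(T^{-s-1})$ for large $N$.

In the lowest band, (20) holds with $J=0$ for $|t|\le ct_0$. With Lemma 3(c), this gives $\|\tilde f_X-f_X\|_\infty\le Ce^{-c\sqrt\Lambda}$. The derivatives of $\chi_1/\tilde f_X$ are bounded uniformly over $\mathcal V$, so the preceding argument for this band applies. Summing over the bands proves the proposition. ∎

**Proof of Proposition 4.** We use Matérn's hard-core thinning. Attach independent uniform marks to the integers, and let $I_i$ indicate that the mark at $i$ is the largest in $[i-D,i+D]$. Then $EI_i=1/(2D+1)$ and $EI_iI_j\le(D+1)^{-2}$ for $i\ne j$. The indicators are independent when $|i-j|>2D$. The points of $\mathcal A=\{1\le i\le n:I_i=1\}$ are more than $D$ apart.

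Put $\epsilon=c_0T^{-s}$, $m_\pm=\pm\epsilon q$, and
$$Y_i=(2D+1)\epsilon I_i\varsigma_i.$$
Here the signs $\varsigma_i\in\{-1,1\}$ are conditionally independent given $(X,V,U,I)$, with means $\pm q(X_i)$. Then $E(Y_i|X)=m_\pm(X_i)$. The conditional variances are at most $(2D+1)\epsilon^2$. The conditional covariances are at most $4\epsilon^2$ in modulus and vanish beyond lag $2D$. Since $s\ge1$, we have $D\epsilon^2\le2c_0^2$. Both models thus satisfy Assumption MM when $c_0$ is small.

Condition on $(V,I)$, with $V$ in the event of the hypothesis. By (12), the matrix $Q=(y_j^{(i)})_{i,j\in\mathcal A}$ is within $\vartheta$ of the identity in the maximum row sum norm. Its inverse is therefore within $2\vartheta$ of the identity. For $i\in\mathcal A$, put
$$\bar v=\sum_{k\in\mathcal A}(Q^{-1})_{ik}v^{(k)}.$$
The shift $\bar y=b*\bar v$ equals 1 at $i$ and 0 on the rest of $\mathcal A$. Since $\mathcal E^{1/2}$ is a norm, $\mathcal E(\bar v)\le\bar{\mathcal E}_i$.

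We pass from one model to the other by reversing the mean of $\varsigma_i$ at one site $i\in\mathcal A$ at a time. The total variation distance for one step is
$$E\big|E\{q(X_i)\mid W_1,\dots,W_n,\ \varsigma_j\ (j\in\mathcal A\setminus\{i\})\}\big|.$$
Let $\Gamma$ and $\mathcal G$ be given by Lemma 4 for $\bar v$. The variables $X_j$, $j\in\mathcal A\setminus\{i\}$, are $\mathcal G$-measurable. Hence the distance is at most $E|E\{q(X_i)|\mathcal G\}|$.

This is at most the second term in (13). It is also at most the first, since $X_i-\Gamma$ is $\mathcal G$-measurable and $\Gamma$ is an independent normal variable with variance at least $1/\bar{\mathcal E}_i$. Summing over $i$ and averaging over $(V,I)$ gives $\mathrm{TV}\le C/n+o(1)$. The two-point bound applies.

For the last assertion, $\bar{\mathcal E}_i\le T^2/(4\Lambda)$. The first term in (13) then equals $\exp\{-T^2/(2\bar{\mathcal E}_i)\}\le n^{-2}$. ∎

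**Proof of Proposition 5.** Take $m_\pm(x)=\pm c_0T^{-s}\cos T(x-x_0)$, and put $\Theta_j=T(X_j-x_0)\bmod2\pi$. Condition on $V$ and apply Lemma 4 to $v=p*1_B$, for which $y=1_B$.

The variance of $T\Gamma$ is at least $4\Lambda$. By its Fourier series, the law of $T\Gamma\bmod2\pi$ is within $Cn^{-2}$ of the uniform law in total variation. Adding $\pi$ to all $\Theta_j$ with $j\in B$ therefore changes the law of $(W_j,\Theta_j)_{j\le n}$ by at most $Cn^{-2}$.

Doing this for each of the at most $n$ intervals that meet $\{1,\dots,n\}$ changes that law by at most $C/n$. It also exchanges $m_+$ and $m_-$. Adding independent errors cannot increase the distance, and the two-point bound applies. ∎

**Proof of Proposition 6.** Let $u=n^{-\delta_1}$, where $\delta_1=\min\{1/5,\delta/(12\gamma_V+3)\}$ and $\delta$ is from Lemma 1. Choose $J$ with $cu\le|b_J|\le u$. Then $J\le n^{1/4}$ and $\omega\asymp u$. Put
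$$T=\tau_X(c_1\Lambda),\qquad\phi_G=\phi_{K_T}/\phi_H,\qquad h=G\chi_{1/u}/f_Z.$$
We have $T\le n^{Cc_1}$, $|\phi_H'|\le C$, and $\phi_H\ge\phi_X\ge n^{-c_1}$ on $[-T,T]$. Fourier inversion and (8) give
$$\|G\|_\infty+\|G'\|_\infty+\|G\|_1+\|(\cdot-x_0)G\|_2\le n^{Cc_1}.\tag{21}$$

Given $V$, the variable $Z_0$ is normal with variance $b_J^2(V_{-J}+\|p\|_2^2)$. Let $v=u^{-4}$. By HT and Markov's inequality, $P(v\le V_1\le Cv^{\gamma_V})\ge cv^{-\gamma_V}$. Hence $f_Z\ge cu^{6\gamma_V}$ on $[-2/u,2/u]$. Also $|f_Z'|\le Cu^{-2}$, so
$$\|h\|_\infty+\|h'\|_\infty\le n^{Cc_1}u^{-12\gamma_V-2}.$$
Lemma 1 now gives $E|P_nh-E\{g(R_0)h(Z_0)\}|\le n^{Cc_1}u$.

Since $g$ is Lipschitz, replacing $g(R_0)$ by $g(Z_0)$ costs at most
$$LE|\nu_0h(Z_0)|\le L\omega\Lambda\|G\|_1+L\|h\|_\infty E\big(|\nu_0|1\{|\nu_0|>\omega\Lambda\}\big)\le n^{Cc_1}u.$$
Finally, by (7) and (21),
$$E\{g(Z_0)h(Z_0)\}=\int G\chi_{1/u}g=\int K_Tm+O(n^{Cc_1}u^{1/2}).$$
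For small $c_1$ all these errors are $O(T^{-s})$, and (6) completes the proof. ∎

**Proof of Proposition 7.** By symmetry assume $x_0>0$. Write $\phi_\xi(t)=(1+\mu t^2)^{-1}$. Choose $J$ with $|b_J|\asymp1/(c_1\Lambda)$, so that $J=O(\log\Lambda)$. With $\varrho=\sqrt\mu\,|b_J|$, we have
$$f_R(r)=e^{-|r|/\varrho}/(2\varrho),\qquad\omega\asymp\varrho.$$
Put $T=\sqrt{c_1\Lambda}/\varrho\asymp\Lambda^{3/2}$ and
$$K^*(x)=K_T(x)\exp\{-(x-x_0)^2/(8\omega^2)\}.$$

The kernel $K^*$ is the average of $K_T(x)e^{\mathrm iv(x-x_0)}$ over $v\sim N(0,1/(4\omega^2))$. For $|v|\le T/4$, these kernels have integral 1 and vanishing higher moments about $x_0$. The event $|v|>T/4$ has polynomially small probability. Hence
$$\int K^*m=m(x_0)+O(T^{-s}).\tag{22}$$

Define $G$ and $w$ by $\phi_G(z)=\phi_{K^*}(z)/\phi_H(z)=e^{\mathrm izx_0}w(z)$. Then
$$w(z)=\prod_{j\ne J}(1+\mu b_j^2z^2)\cdot\frac{2\omega}{\sqrt{2\pi}}\int\chi(v/T)e^{-2\omega^2(z-v)^2}dv$$
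is entire. The product is at most $\exp\{C\log^2(2+|z|)\}$ in modulus. Using $(t-v)^2\ge t^2/2-v^2$ and $\omega^2T^2\le Cc_1\Lambda$, we get
$$|w(t+\mathrm iu)|\le n^{Cc_1}e^{-3\omega^2t^2/4},\qquad|u|\le T.\tag{23}$$
Shifting the contour of the inversion integral gives $|G(r)|\le n^{Cc_1}e^{-T|r-x_0|}$.

Put $G_1(r)=2\varrho e^{r/\varrho}G(r)$, and define $h$ by
$$\phi_h(t)=e^{\omega^2t^2/2}\phi_{G_1}(t)=2\varrho e^{\omega^2t^2/2}\phi_G(t-\mathrm i/\varrho).$$
Then $Eh(r+\nu_0)=G_1(r)$. By (23) and $e^{x_0/\varrho}\le n^{Cc_1}$, we have $\|h\|_\infty+\|h'\|_\infty\le n^{Cc_1}$.

Now $G_1f_R=G$ on $[0,\infty)$, and $|G_1f_R|\le|G|$ on $(-\infty,0)$. By (7),
$$E\{m(X_0)h(Z_0)\}=\int gG_1f_R=\int K^*m+O(n^{Cc_1}e^{-Tx_0}).$$
For small $c_1$, the result follows from (22) and Lemma 1. ∎

## 6. Technical lemmas

**Lemma 1.** *Assume LM or SM. There is $\delta>0$ such that, for $J\le n^{1/4}$ and every continuously differentiable $h$,*
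$$E|P_nh-E\{m(X_0)h(Z_0)\}|\le C(\|h\|_\infty+\|h'\|_\infty)n^{-\delta}.$$
*The constants depend on the law of $V_1$ only through an upper bound for $EV_1$.*

Proof. Given $(X,U)$, the part of $P_nh$ containing the $e_i$ has second moment at most $C\|h\|_\infty^2n^{-\gamma}$.

The sequence $a$ equals either $b_Jp_{\cdot-J}$ or $1_{\{0\}}-p*(b1_{[0,J)})$. Hence $\sum_{l>\sqrt n}|a_l|$ is $O(n^{-d/4})$ under LM and $O(n^{(1-\alpha)/2})$ under SM. The sum $\sum_{j>\sqrt n}b_j^2$ is also polynomially small.

In the remaining part of $P_nh$, replace the argument of $h$ by $Z_i$. Then truncate the series for $X_i$, $R_i$ and $\nu_i$ at lag $\sqrt n$. Since $m$ is bounded and Lipschitz, both changes have mean absolute effect of the stated order. The resulting sequence is stationary, $\lceil\sqrt n\rceil$-dependent and bounded by $L\|h\|_\infty$. Its average has standard deviation at most $C\|h\|_\infty n^{-1/4}$. ∎

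**Lemma 2.** *Let $\phi(t)=Ee^{-t^2S/2}$, where $S\ge0$ and $ES<\infty$, and let $\ell=-\log\phi$.*

*(a) For $t>0$, $\ell(t)$ is nondecreasing and $\ell(t)/t^2$ is nonincreasing. Also $\ell(t)\le t^2ES/2$ and $\ell'(t)\le tES$.*

*(b) For $t\ne0$, both $f=\phi$ and $f=1/\phi$ satisfy $|f^{(k)}(t)|\le C_k\{(1+\ell(t))/|t|\}^kf(t)$.*

*(c) For $t'\ne0$, $\ell(t')-\ell(t)\le\ell(t')\min(1,2|t-t'|/|t'|)$.*

Proof. The function $u\mapsto\ell(\sqrt u)$ is nondecreasing, and it is concave by Hölder's inequality. It vanishes at zero with slope $ES/2$. This gives (a). For $|t|<|t'|$, (a) gives $\ell(t)\ge(t/t')^2\ell(t')$, which proves (c).

For (b), put $Q=t^2S/2$. Then $|t^k\phi^{(k)}(t)|\le C_kE\{(1+Q)^ke^{-Q}\}$. The part of this expectation with $Q\le2\ell(t)$ is at most $(1+2\ell(t))^k\phi(t)$. On the complement, $(1+Q)^ke^{-Q}\le C_ke^{-Q/2}\le C_k\phi(t)$. The bound for $1/\phi$ follows from Faà di Bruno's formula. ∎

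**Lemma 3.** *Under the assumptions of Theorem 1, let $J$ and $\lambda$ correspond to a large $\tau$ as in section 3, and let $\mathcal J=\{J,J+1,\dots\}$. There is a constant $M\ge2$ such that:*

*(a) $\omega^2\le C/J$;*

*(b) $\ell_H(\tau)\le C\lambda$;*

*(c) $\ell_X(t)\ge\ell_R(t)\ge ct^{1/(1-d)}$ for $t\ge\tau$;*

*(d) $\phi_H(t)+\phi_R(t)\le2\phi_H(\tau)(\tau/t)^{c\lambda/\log\tau}$ for $t\ge M\tau$;*

*(e) $f_R(r)\ge c\exp(-Cr^2J^{1-2d})$ for all $r$.*

*Under OS the constants are uniform over $\mathcal V$.*

Proof. (a) Let $0<|\theta|\le\pi$. Since $\sum p_j=0$,
$$\Big|\sum p_je^{\mathrm ij\theta}\Big|\le\sum|p_j|\min(2,j|\theta|)\le C|\theta|^d.$$
Summation by parts gives $|\sum_{j\ge k}b_je^{\mathrm ij\theta}|\le Ck^{d-1}/|\theta|$. For $|\theta|<1/J$, splitting the sum at $1/|\theta|$ gives $|\sum_{j\ge J}b_je^{\mathrm ij\theta}|\le C|\theta|^{-d}$. Thus
$$\Big|\sum a_le^{\mathrm il\theta}\Big|\le C\min\{1,(J|\theta|)^{d-1}\}.$$
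Parseval's identity and $d<1/2$ prove (a).

(b) Under OS, $\ell_H(\tau)\le CJ\log\tau\asymp\lambda$. Under SS, $\ell_H(\tau)\le C\tau^\beta J^{1-\beta(1-d)}\asymp\lambda$ by (9).

(c) Since $J\le t$, at least $ct^{1/(1-d)}$ indices $j\ge J$ satisfy $tb_j\ge1$. Each contributes at least $\ell_\xi(1)>0$.

(d) By (b), (c) and $\lambda=o(\tau^{1/(1-d)})$, we have $\ell_R(t)\ge\ell_H(\tau)+\lambda t/\tau$. This proves the bound for $\phi_R$.

For $\phi_H$, every difference $\ell_\xi(tb_j)-\ell_\xi(\tau b_j)$ is nonnegative. When $J/2\le j<J$, we have $\tau b_j\ge1$. For these $j$ and large $M$, the difference is at least $c\log(t/\tau)$ under OS and at least $c(\tau b_J)^\beta\log(t/\tau)$ under SS. Now $J\asymp\lambda/\log\tau$ under OS, and $J(\tau b_J)^\beta\asymp\lambda$ under SS. Summation over $j$ proves (d).

(e) Put $S_R=\sum_{j\ge J}b_j^2V_{-j}$. We have $ES_R\le CJ^{2d-1}$ and $P(V_1\ge c)\ge c$. Apply Markov's inequality to $S_R$, and Chebyshev's inequality to the number of $j\in[J,2J)$ with $V_{-j}\ge c$. This gives $P(cJ^{2d-1}\le S_R\le1)\ge1/2$. The claim follows from $f_R(r)=E\varphi_{S_R}(r)$.

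For uniformity, note that $\phi_\xi(t_1)\le1/2$ at a fixed $t_1\ge1$ throughout $\mathcal V$. This bounds both $\ell_\xi(1)$ and $P(V_1\ge c)$ from below. ∎

**Lemma 4.** *Condition on $V$, and let $0<\mathcal E(v)<\infty$ and $y=b*v$. There is $\Gamma\sim N(0,1/\mathcal E(v))$ independent of*
$$\mathcal G=\sigma\{W_j,\ X_j-\Gamma y_j:\ 1\le j\le n\}.$$

Proof. Put
$$\Gamma=\frac1{\mathcal E(v)}\Big(\sum_jv_jV_j^{-1/2}\zeta_j-\sum_{j=1}^ny_jU_j\Big).$$
Its variance is $1/\mathcal E(v)$. For $1\le j\le n$, we have $\operatorname{Cov}(X_j,\Gamma)=y_j/\mathcal E(v)=-\operatorname{Cov}(U_j,\Gamma)$. Hence $\Gamma$ is uncorrelated with every generator of $\mathcal G$. These variables are jointly normal given $V$, so $\Gamma$ is independent of $\mathcal G$. ∎

## References

[1] Andrews, D.F., Mallows, C.L., 1974. Scale mixtures of normal distributions. J. Roy. Statist. Soc. Ser. B 36, 99–102.

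[2] Delaigle, A., Hall, P., Qiu, P., 2006. Nonparametric methods for solving the Berkson errors-in-variables problem. J. Roy. Statist. Soc. Ser. B 68, 201–220.

[3] Fan, J., Masry, E., 1992. Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. J. Multivariate Anal. 43, 237–271.

[4] Fan, J., Truong, Y.K., 1993. Nonparametric regression with errors in variables. Ann. Statist. 21, 1900–1925.

[5] Gassiat, E., Le Corff, S., Lehéricy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323.

[6] Honda, T., 2009. Nonparametric regression for dependent data in the errors-in-variables problem. Global COE Hi-Stat Discussion Paper 92, Hitotsubashi University.

[7] Ingham, A.E., 1934. A note on Fourier transforms. J. London Math. Soc. 9, 29–32.

[8] Kulik, R., 2008. Nonparametric deconvolution problem for dependent sequences. Electronic J. Statist. 2, 722–740.

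[9] Pfister, C.-E., 1981. On the symmetry of the Gibbs states in two dimensional lattice systems. Comm. Math. Phys. 79, 181–188.

[10] Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press, Cambridge.

[11] Schennach, S.M., 2007. Instrumental variable estimation of nonlinear errors-in-variables models. Econometrica 75, 201–239.

[12] Wilhelm, D., 2012. Identification and estimation of nonparametric panel data regressions with measurement error. Working paper, University of Chicago.
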